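# A Short Analysis of the Differentially Private Double Spectrum Auction DDSM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double spectrum auction moves idle channels from licensed sellers to groups of non-interfering buyers. Chen, Ni, Zhong, Zhang and Cui proposed such an auction, DDSM, and argued that it is differentially private, approximately truthful and approximately welfare-maximizing. We derive all three properties from two elementary lemmas, both proved in full. Once the random rationing is drawn before the bids are read, each property follows from one inequality applied twice. We obtain the original privacy guarantee for the clearing prices and a welfare bound that implies the original one. The original truthfulness constant follows for the improved mechanism, and for the basic mechanism with an equally split privacy budget. For arbitrary splits we show that this constant is false, and we prove a replacement valid for every split.

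**Index Terms:** differential privacy, exponential mechanism, double auction, truthfulness, social welfare.

## I. Introduction

Licensed spectrum often lies idle while other users need it, and auctions are a natural way to reassign it. Bidders should have little reason to lie in such an auction, and the published prices should say little about any one of them. DDSM [1] pursues both goals by drawing a selling price and a buying price with the exponential mechanism [2]. It then rations the longer side of the market at random.

The analysis in [1] treats each property separately. Privacy uses a ratio calculation and the composition theorem. Truthfulness is divided into four cases. Welfare uses a tail estimate with two thresholds and a tuned parameter, once for each price.

The sensitivity of the welfare is asserted there without proof, and it needs care because the welfare is random. For example, let three sellers compete for two trades, and let a fourth lower its quotation enough to join them. A fresh draw may replace both winners. If all sellers were placed in a random queue beforehand, the newcomer displaces at most one. We build the whole analysis on such queues.

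The contributions are the following.

- We give a short, self-contained proof of the three guarantees, including the sensitivity bound. It needs no tail estimate or tuned parameter. One argument covers sellers and buyers, overbidding and underbidding.
- The same proof covers the improved mechanism of [1] and random buyer grouping.
- We identify two statements that cannot be proved. The constant in [1, Theorem 2] fails for some unequal budget splits, so we correct it. Privacy holds for the price pair, which is the output analyzed in the proof of [1, Theorem 1], but fails for the list of winners.

Section II reviews earlier work, and Section III fixes the model. Section IV contains the proof, and Section V extends it. Section VI compares the bounds with those of [1] and gives the counterexamples. Section VII concludes.

## II. Related Work

**Differentially private auctions.** The closest work is [1], and we know of no other analysis of DDSM. Its buyer groups follow TRUST [3]. McSherry and Talwar [2] introduced the idea that a privately chosen posted price gives approximate truthfulness, and Nissim et al. [4] developed it. Diana et al. [5] ration traders in a private call auction by data-independent lottery numbers. Our queues are essentially that device, used to analyze an existing mechanism. They also observe that [1] does not protect allocations.

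**The exponential mechanism.** The three inequalities in Lemma 1 below are known. The first is the privacy bound of [2]. The second is a weak form of the total variation bound $\tanh(\eta/4)$ of Cohen and Fausti [6, Theorem 5.1]. We obtain both from one comparison of odds, which is the bounded-range viewpoint of Durfee and Rogers [7] (see also [8]). The third is the standard soft-max estimate, recorded for instance in [9, Theorem 3.1]. Our contribution is the short reduction of DDSM to these inequalities, together with the correction. No proof below relies on a cited result.

## III. Technical Preliminaries

### A. Problem Model

Let $q_{\max}$ and $b_{\max}$ be positive integers. Each seller has one channel, and its value and quotation $q_m$ lie in $[1,q_{\max}]$. Each buyer wants one channel, and its value and bid $b_n$ lie in $[1,b_{\max}]$. A *bidder* is a seller or a buyer, and a *report* is a quotation or a bid. A winning seller's utility is its payment minus its value. A winning buyer's utility is its value minus its charge. Losers have utility zero.

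The buyers are partitioned, independently of the reports, into groups that can share a channel. With $n_{\max}$ the largest group size, put
$$H=n_{\max}b_{\max},\qquad C=H-1 .$$
The admissible pairs of selling and buying prices are
$$\mathbb P=\{(s,g)\in\mathbb Z^2: 1\le s\le q_{\max},\ s\le g\le H\}.$$
We assume $H\ge2$, and for the basic mechanism also $H\ge q_{\max}$. Otherwise the sampling rules of [1] are undefined.

### B. Related Solution Concepts

Two report profiles are *neighbors* if they differ in one report.

**Definition 1 (Differential privacy).** A random output $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(\mathbf D')\in S]\le e^\epsilon\Pr[\mathcal M(\mathbf D)\in S]$ for all neighbors $\mathbf D,\mathbf D'$ and all sets $S$.

**Definition 2 ($\gamma$-truthfulness).** An auction is $\gamma$-truthful if, whatever the others report, no bidder gains more than $\gamma$ in expected utility by misreporting its value.

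**Definition 3 (Exponential mechanism).** For a real function $f$ on a finite nonempty set $X$ and $\eta>0$, the distribution $\mathrm{EM}(f,\eta)$ gives $x\in X$ probability proportional to $\exp(\eta f(x)/2C)$.

**Lemma 1.** *Suppose $|f-f'|\le C$ on $X$. Let $E$ and $E'$ denote expectation under $\mathrm{EM}(f,\eta)$ and $\mathrm{EM}(f',\eta)$. For every $h:X\to[0,1]$,*
$$E'h\le e^\eta\,Eh, \tag{1}$$
$$E'h\le Eh+\eta/4. \tag{2}$$
*Moreover,*
$$Ef\ge\max f-\frac{2C}{\eta}\ln|X|. \tag{3}$$

*Proof.* Put $\lambda=\eta/2C$ and
$$a=\sum_X he^{\lambda f},\qquad b=\sum_X(1-h)e^{\lambda f},\qquad \varphi(t)=\frac{ae^t}{ae^t+b},$$
so that $Eh=\varphi(0)$. The corresponding sums for $f'$ are at most $e^{\eta/2}a$ and at least $e^{-\eta/2}b$, so $E'h\le\varphi(\eta)$. Now $\varphi(\eta)\le e^\eta\varphi(0)$ gives (1), and $d\varphi/dt=\varphi(1-\varphi)\le1/4$ gives (2). For (3), take logarithms in the following consequence of Jensen's inequality:
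$$e^{-\lambda Ef}\le Ee^{-\lambda f}=\frac{|X|}{\sum_X e^{\lambda f}}\le|X|\,e^{-\lambda\max f}.\qquad\blacksquare$$

## IV. The Mechanism DDSM

### A. Proof Rationale

DDSM uses randomness both to ration and to choose prices. We fix the rationing first. Each price pair then defines a deterministic posted-price market, which is exactly truthful and has welfare sensitivity at most $C$. Lemma 1 accounts for the choice among these markets.

### B. Design Detail

The basic mechanism [1, Section IV-B and Algorithm 1] has three steps.

**(1) Buyer group formation.** The groups are formed as in Section III-A.

**(2) Double-sided price selection.** At a pair $(s,g)\in\mathbb P$, seller $m$ is *eligible* if $q_m\le s$. A group $G$ is *eligible* if each member bids at least $g/|G|$. Let $k$ be the smaller of the numbers of eligible sellers and eligible groups. On each side, $k$ eligible candidates are drawn uniformly as the winners for this pair.

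Let $W(s,g)$ be the total bid of the buyers in the winning groups minus the total quotation of the winning sellers. Put $W_1(s)=\max_gW(s,g)$. Given positive budgets with $\epsilon_1+\epsilon_2=\epsilon$, draw
$$s\sim\mathrm{EM}(W_1,\epsilon_1),\qquad\text{then}\qquad g\sim\mathrm{EM}(W(s,\cdot),\epsilon_2).$$

**(3) Auction outcome release.** The winners already drawn for $(s,g)$ trade. Each winning seller receives $s$, and each member of a winning group $G$ pays $g/|G|$.

We realize the draws of winners as follows. Before reading any report, choose for each price pair a uniformly random ordering of all sellers and one of all groups, all independently. Call this collection $\omega$. Deleting the ineligible entries leaves two *queues*, and the first $k$ entries of each win. These are independent uniform $k$-subsets, so the distribution of the mechanism is unchanged.

### C. Analysis

Write $U=q_{\max}-1$ for a seller and $U=b_{\max}$ for a buyer.

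**Lemma 2.** *Fix $\omega$ and $(s,g)\in\mathbb P$.*

*(a) $W(s,g)\ge0$, and changing one report changes $W(s,g)$ by at most $C$.*

*(b) Whatever the others report, the truthful report maximizes a bidder's utility at $(s,g)$, and this maximum lies in $[0,U]$.*

*Proof.* (a) Weight each eligible seller by its quotation and each eligible group by its total bid. These weights lie in $[1,s]$ and $[g,H]$ respectively. Hence $W\ge0$, and any two weights differ by at most $C$.

If the changed report leaves the queues intact, it alters at most one weight. Otherwise, after exchanging the two profiles if necessary, it inserts one entry into one queue. If $k$ stays the same, at most one winner is replaced. If $k$ grows, that queue was the shorter one, and each side keeps its winners and gains one. In every case $W$ changes by zero or by a difference of two weights.

(b) The bidder faces a fixed price, $s$ or $g/|G|$. Its report affects the queues only through whether it accepts that price, meaning $q_m\le s$ or $b_n\ge g/|G|$. Let $\sigma\le U$ be its utility from trading at that price. Refusing yields $0$. Accepting yields $w\sigma$, where $w\in\{0,1\}$ is the same for all accepting reports. The truthful report accepts exactly when $\sigma\ge0$, so it yields $\max(0,w\sigma)$. $\blacksquare$

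By (a), changing one report also changes each maximum $W_1(s)$ by at most $C$. Thus, for fixed $\omega$, Lemma 1 applies to both price draws. We write $E_s$ for expectation over the first draw and $E_g$ for expectation over the second given $s$. Primes refer to a neighboring profile. Each of the next three proofs applies one inequality of Lemma 1 twice.

**Theorem 1.** *The price pair of DDSM is $\epsilon$-differentially private.*

*Proof.* Fix $\omega$ and let $h$ be the indicator of a set of pairs. By (1),
$$E'_sE'_gh\le e^{\epsilon_2}E'_sE_gh\le e^{\epsilon_1+\epsilon_2}E_sE_gh .$$
Average over $\omega$, whose distribution does not depend on the reports. $\blacksquare$

**Theorem 2.** *A bidder gains at most $\epsilon U/4$ in expectation by misreporting. Hence DDSM is $\gamma$-truthful with $\gamma=\frac\epsilon4\max(q_{\max}-1,\,b_{\max})$.*

*Proof.* Fix $\omega$. Let $u$ and $u'$ be the bidder's utilities, as functions of the price pair, under the truthful and the false report. Lemma 2(b) gives $u'\le u$ and $0\le u\le U$. By (2), scaled by $U$,
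$$E'_sE'_gu'\le E'_sE'_gu\le E'_sE_gu+\frac{\epsilon_2U}4\le E_sE_gu+\frac{\epsilon U}4 .$$
Average over $\omega$. $\blacksquare$

As in [1], the welfare benchmark is $OPT=\max_{\mathbb P}W$, the best entry of the table computed in step (2).

**Theorem 3.** *For every $\omega$, the expected welfare of DDSM satisfies*
$$E_sE_gW\ge OPT-\frac{2C}{\epsilon_1}\ln q_{\max}-\frac{2C}{\epsilon_2}\ln H .$$

*Proof.* By (3), $E_gW\ge W_1(s)-\frac{2C}{\epsilon_2}\ln H$ for each $s$, and $E_sW_1\ge OPT-\frac{2C}{\epsilon_1}\ln q_{\max}$. $\blacksquare$

Averaging over $\omega$ gives the same bound unconditionally, with $OPT$ replaced by its mean.

**Theorem 4.** *DDSM is individually rational and budget balanced.*

*Proof.* Every winner accepts its price, and the auctioneer keeps $k(g-s)\ge0$. $\blacksquare$

## V. The Improvements of DDSM

### A. Improved Mechanism

The improved mechanism [1, Algorithm 2] draws the pair in one step, from $\mathrm{EM}(W,\epsilon)$ on $\mathbb P$.

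**Theorem 5.** *Theorems 1, 2 and 4 hold for the improved mechanism. For every $\omega$, its expected welfare is at least $OPT-\frac{2C}{\epsilon}\ln|\mathbb P|$.*

*Proof.* Fix $\omega$ and take $h,u,u'$ as above. Lemmas 1 and 2 with $X=\mathbb P$ give $E'h\le e^\epsilon Eh$, $E'u'\le E'u\le Eu+\epsilon U/4$, and the welfare bound. Average the first two over $\omega$. The proof of Theorem 4 is unchanged. $\blacksquare$

### B. Improved Utility Function

Chen et al. also suggest scoring a pair by its number of trades $k$. One report changes $k$ by at most $1$. All the theorems above therefore hold for this variant, by the same proofs, with $k$ in place of $W$ and $1$ in place of $C$. The approximation bounds then concern the number of trades. We make no claim about the informal comparison of the two scores in [1, Theorem 8].

### C. Extension to Random Grouping

If the grouping is random and independent of the reports, include it in $\omega$. Neither $\epsilon$ nor $U$ depends on the grouping, so the privacy and truthfulness bounds survive the averaging. This gives [1, Theorem 9] for the price pair. The welfare bounds hold for each grouping, with its own $C$, $H$ and $\mathbb P$.

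## VI. Evaluation of the Guarantees

### A. Comparison with the Original Bounds

*(1) Privacy.* Theorems 1 and 5 give the same parameter as [1, Theorems 1 and 5].

*(2) Welfare.* Put
$$L(\eta,r)=\frac{6C}\eta\ln\Big(e+\frac{\eta\, r\,OPT}{2C}\Big).$$
The proofs of [1, Theorems 3 and 7] conclude that the expected welfare exceeds $OPT-L(\epsilon_1,q_{\max})-L(\epsilon_2,H)$ and $OPT-L(\epsilon,|\mathbb P|)$, respectively.

Both bounds follow from ours. If a budget $\eta$ occurring in the bound has $\eta\,OPT<2C$, then $L(\eta,r)\ge6C/\eta>OPT$. The bound is then negative, while $W\ge0$. Otherwise each term satisfies $L(\eta,r)>\frac{6C}\eta\ln r$, which is three times our corresponding loss.

*(3) Truthfulness.* Put $u_1=q_{\max}-1$ and $u_2=b_{\max}-1$. The constants stated in [1, Theorems 2 and 6] are
$$\gamma_{\rm basic}=\max(\epsilon_1u_1,\epsilon_2u_2),\qquad\gamma_{\rm imp}=\epsilon\max(u_1,u_2).$$
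By Theorems 2 and 5, a seller gains at most $\epsilon u_1/4$. A buyer gains at most $\epsilon u_2/2$, since either $b_{\max}\le2u_2$, or $b_{\max}=1$ and no false bid exists. This proves $\gamma_{\rm imp}$ in all cases. It also proves $\gamma_{\rm basic}$ for $\epsilon_1=\epsilon_2$, the split recommended in [1].

If $b_{\max}<q_{\max}\le3b_{\max}-2$, as in the experiments of [1], then $\gamma_{\rm basic}$ holds for every split. In that range $b_{\max}\le u_1\le3u_2$, so every gain is at most
$$\frac{\epsilon u_1}4\le\frac{\epsilon_1u_1+3\epsilon_2u_2}4\le\gamma_{\rm basic}.$$

### B. Counterexamples

*(1) Unequal splits.* The argument for sellers in [1] omits the effect of a quotation on the distribution of the buying price. The resulting gain can exceed $\gamma_{\rm basic}$ by any factor.

**Theorem 6.** *For every $\epsilon_2>0$, there are instances of the basic mechanism with $\epsilon_1\le\epsilon_2$ and $\gamma_{\rm basic}=\epsilon_2$ in which a seller's gain from misreporting is arbitrarily large.*

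*Proof.* For even $n$, take $q_{\max}=n$, $b_{\max}=2$ and $\epsilon_1=\epsilon_2/n$. Then $\gamma_{\rm basic}=\epsilon_2$. There is one seller, of value $n/2$, and one group of $n$ buyers who all bid $1$. Thus $H=2n$.

If the seller quotes $q$, trade occurs exactly when $q\le s\le g\le n$. In that case $W=n-q$, and otherwise $W=0$. Since $0\le W_1\le C$, each $s$ has probability within a factor $e^{\epsilon_1/2}$ of $1/n$, and this factor tends to $1$. Given $s\ge q$, the probability of trade is
$$\frac{n-s+1}{n-s+1+n\,e^{-\epsilon_2(n-q)/(4n-2)}}.$$
Let $q=\lceil yn\rceil$ with $y\in(0,1)$ fixed. By convergence of Riemann sums, the seller's expected utility divided by $n$ tends to
$$F(y)=\int_y^1\Big(x-\frac12\Big)\rho(x,y)\,dx,\qquad \rho(x,y)=\frac{1-x}{1-x+e^{-\epsilon_2(1-y)/4}}.$$
The function $\rho$ is smooth on $[0,1]^2$, and $\partial_y\rho<0$ for $x<1$. When $F$ is differentiated at $y=1/2$, the boundary term vanishes, leaving
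$$F'(1/2)=\int_{1/2}^1\Big(x-\frac12\Big)\partial_y\rho(x,1/2)\,dx<0 .$$
So $F(y)>F(1/2)$ for some $y\in(0,1/2)$. Quoting $\lceil yn\rceil$ instead of $n/2$ gains $n\,(F(y)-F(1/2)+o(1))$, which tends to infinity. $\blacksquare$

*(2) Publishing the winners.* Take one seller, one group and $q_{\max}\ge2$. Consider the event that the prices are $(1,1)$ and the seller trades. It has positive probability when the seller quotes $1$, and probability zero when the seller quotes $2$. Hence neither mechanism is differentially private, for any finite parameter, if its public output includes the winners.

## VII. Conclusions

With the rationing queues fixed in advance, DDSM is an exponential choice among truthful posted-price markets of bounded sensitivity. Privacy of the prices, approximate truthfulness and approximate welfare maximization then follow from inequalities (1), (2) and (3), respectively. These recover or strengthen the corresponding bounds of [1], with one exception. The truthfulness constant of the basic mechanism is false for general splits, and $\frac\epsilon4\max(q_{\max}-1,b_{\max})$ is a valid replacement.

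## References

[1] Z. Chen, T. Ni, H. Zhong, S. Zhang and J. Cui, "Differentially private double spectrum auction with approximate social welfare maximization," arXiv:1810.07873, 2018. Statements and numbering refer to this version.

[2] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[3] X. Zhou and H. Zheng, "TRUST: A general framework for truthful double spectrum auctions," in *Proc. INFOCOM*, 2009.

[4] K. Nissim, R. Smorodinsky and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," arXiv:1004.2888, 2010.

[5] E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi and J. Ziani, "Differentially private call auctions and market impact," arXiv:2002.05699, 2020.

[6] S. N. Cohen and E. Fausti, "Hyperbolic contractivity and the Hilbert metric on probability measures," arXiv:2309.02413, 2023.

[7] D. Durfee and R. Rogers, "Practical differentially private top-$k$ selection with pay-what-you-get composition," in *Proc. NeurIPS*, 2019.

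[8] J. Dong, D. Durfee and R. Rogers, "Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity," arXiv:1909.13830, 2019.

[9] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, "Optimal approximation–smoothness tradeoffs for soft-max functions," arXiv:2010.11450, 2020.
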